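\documentclass{amsart}
\usepackage{amssymb}
\usepackage[margin=1.2in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\dH}{d_{\mathbb{H}}}
\newcommand{\dLP}{d_{\mathrm{LP}}}
\DeclareMathOperator{\dil}{dil}
\DeclareMathOperator{\Var}{Var}

\begin{document}

\title{A Common Ideal Metric for Classical and Non--Commutative Convolutions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We show that one explicit probability metric is ideal, in Zolotarev's sense, for classical, free, Boolean, monotone and anti--monotone convolution at once. For each order $s\geq 2$ it is a weighted supremum of hyperbolic distances between Cauchy transforms. It is complete, may take the value $+\infty$, and is ideal without moment assumptions. For $s=3$ the five renormalization maps become contractions of the same complete space, which we identify with Ibragimov's class of laws. For measures of finite variance we then prove the convolution inequality, up to a constant depending only on $s>1$, for a family of mixed convolutions that includes those of $\varepsilon$--, BMT and bigraph independence. This gives fixed--point central limit theorems whose constants do not depend on the mixture.
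\end{abstract}

\maketitle

\section{Introduction}

By Muraki's classification \cite{Muraki}, non--commutative probability has five natural notions of independence. They give five ways of convolving probability measures on $\R$: classical ($*$), free ($\boxplus$), Boolean ($\uplus$), monotone ($\triangleright$) and anti--monotone ($\triangleleft$). Many mixtures of them have since been constructed, among them $\varepsilon$--independence \cite{Mlotkowski}, the tree independences of Jekel and Liu \cite{JekelLiu}, BMT independence \cite{BMT}, and the bigraph independence of Gilliers and Jekel \cite{GilliersJekel}, in which all five coexist.

A distance $d$ is \textit{ideal of order $s$} for a convolution $\star$ if it is homogeneous of degree $s$ under dilations and
\[
    d(\mu_1\star\mu_2,\nu_1\star\nu_2)\leq d(\mu_1,\nu_1)+d(\mu_2,\nu_2).
\]
The notion is due to Zolotarev \cite{Zolotarev}. When $s>2$, the renormalization map which convolves a law with itself and rescales by $1/\sqrt2$ is a contraction for $d$, and the central limit theorem (CLT) becomes a fixed--point theorem \cite{HamedaniWalter}. Anshelevich \cite{Anshelevich} studied the free renormalization map through its linearization. Hamdan \cite{Hamdan} made the free and Boolean maps into contractions, using one metric built from the $R$--transform and another built from the self--energy.

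In each of these two constructions the metric comes from the transform that linearizes the convolution. This paper asks whether the metric needs to depend on the independence at all: \textit{is there a single metric, ideal of order $s>2$, for all five convolutions?} Linearizing transforms are of no direct help, since monotone convolution is not commutative and so has none. The standard classical candidates fail too: neither Zolotarev's $\zeta_3$ nor the Fourier metric of order $3$ is ideal for $\uplus$, even up to a constant (proposition \ref{nogo}).

The answer is nevertheless yes. If $F_\mu$ is the reciprocal Cauchy transform and $\dH$ is the hyperbolic distance on the upper half--plane, then
\begin{equation}\label{metric}
    h_s(\mu,\nu)=\sup_{z\in\C^+}\,(\Im z)^s\,\dH\big(F_\mu(z),F_\nu(z)\big)
\end{equation}
is ideal of order $s$, for every $s\geq2$, for the five convolutions and for all tree convolutions (theorem \ref{ideal}). It is complete, and controls a power of the L\'evy--Prokhorov distance. The laws at finite $h_3$--distance from the five central limit laws are exactly those which Ibragimov \cite{Ibragimov} found to obey the classical CLT at rate $1/\sqrt n$ (theorem \ref{space}).

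We then treat mixtures such as $\varepsilon$-- and bigraph independence, for which we have no scalar formula to work with. For laws of finite variance and $s>1$, all of them satisfy the convolution inequality for $h_s$ with a constant depending only on $s$. It depends neither on the mixture nor on the number of summands. Consequently one metric equivalent to $h_s$ is exactly ideal for all of them (theorem \ref{mixed}). A fixed--point CLT and an invariance principle follow (theorem \ref{fixed} and corollary \ref{invariance}).

\bigskip

The idea is that the basic convolutions are assembled from sums, averages and analytic self--maps of $\C^+$, none of which increases hyperbolic distances. Free convolution uses each of its inputs infinitely often, so errors could still accumulate. We show that the error made at each use is paid for by the contraction gained from one translation in the upward direction. For general mixtures we instead differentiate along a path of operators, and charge the errors to mutually orthogonal components of a resolvent vector.

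Hyperbolic contraction is a familiar tool for a \textit{fixed} recursion. It is used for Green functions on trees \cite{FHS,KLW} and for subordination functions \cite{BelinschiBercovici,BelinschiVinnikov}, and the properties (P1) and (P2) below are standard there. Weighted suprema of smoothed distances were used as classical ideal metrics by Rachev and Yukich \cite{RachevYukich}. The closest stability results that we know are the continuity of tree convolutions, due to Davis, Jekel and Wang \cite{DJW}, and Soong's theorem \cite{Soong} that free convolution preserves the higher convex orders, which are the orders underlying Zolotarev's metrics. We know of no earlier metric that is ideal of order $s>2$ for all five convolutions.

Sections 2 and 4 contain the background for the basic and the mixed convolutions respectively. The corresponding results are stated and proved in sections 3 and 5.

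\section{Preliminaries and notation}

Let $\M$ be the set of Borel probability measures on $\R$, let $\M^k$ consist of those for which $\beta_k(\mu):=\int|t|^k\,d\mu<\infty$, and let $\M_0^k$ consist of the elements of $\M^k$ with mean $0$ and variance $1$. We write $\dil_\lambda\mu$ for the image of $\mu$ under $t\mapsto\lambda t$, and $\dLP$ for the L\'evy--Prokhorov distance. The standard semi--circle law is $\rho_{sc}$, and $\rho_b=\frac12(\delta_{-1}+\delta_1)$. Metrics are allowed to take the value $+\infty$. Constants $C$ are absolute, constants $C_s$ depend only on $s$, and both may change from line to line.

\subsection{Transforms and convolutions}
For $z\in\C^+$, put
\[
    G_\mu(z)=\int\frac{d\mu(t)}{z-t},\qquad F_\mu(z)=\frac1{G_\mu(z)},\qquad E_\mu(z)=z-F_\mu(z).
\]
We use the following standard facts \cite{BercoviciVoiculescu,Maassen}. An analytic map $F:\C^+\to\C^+$ is of the form $F_\mu$ if and only if $F(iy)/iy\to1$ as $y\to\infty$, and then $\Im F(z)\geq\Im z$. We have $\mu\in\M^2$ if and only if $y\,\Im E_\mu(iy)$ is bounded as $y\to\infty$, and in that case
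\begin{equation}\label{maassen}
    E_\mu(z)=m+\int\frac{d\sigma_\mu(t)}{z-t},
\end{equation}
where $m$ is the mean of $\mu$ and $\sigma_\mu$ is a positive measure of mass $\Var\mu$. Every real $m$ and finite positive measure arise in this way, and $\mu$ has compact support if and only if $\sigma_\mu$ does.

A \textit{tree} on $\{1,\dots,N\}$ is a set $\cT$ of words with no two consecutive letters equal, which contains the empty word and is closed under deleting the leftmost letter. For each one--letter word $j\in\cT$, put $\cT_j=\{w:wj\in\cT\}$. We need the following result (theorem 4.1 in \cite{DJW}).

\begin{theorem}[Davis--Jekel--Wang]\label{DJWthm}
Given $\mu_1,\dots,\mu_N\in\M$, there is a unique family of measures $\mu_\cT=\boxplus_\cT(\mu_1,\dots,\mu_N)\in\M$ which is weakly continuous in $\cT$, for local convergence of rooted trees, and satisfies
\begin{equation}\label{recursion}
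    E_{\mu_\cT}(z)=\sum_{j\in\cT\cap\{1,\dots,N\}}E_{\mu_j}\big(z-E_{\mu_{\cT_j}}(z)\big).
\end{equation}
It depends weakly continuously on $\mu_1,\dots,\mu_N$, and agrees with the tree convolution of \cite{JekelLiu} on compactly supported measures.
\end{theorem}

For $N=2$, the largest tree gives $\boxplus$, while $\{\emptyset,1,2\}$, $\{\emptyset,1,2,21\}$ and $\{\emptyset,1,2,12\}$ give $\uplus$, $\triangleright$ and $\triangleleft$.

\subsection{The hyperbolic distance}
The distance $\dH$ has length element $|dp|/\Im p$, and satisfies
\begin{equation}\label{sinh}
    2\sinh\frac{\dH(p,q)}2=\frac{|p-q|}{\sqrt{\Im p\,\Im q}},\qquad \Big|\log\frac{\Im p}{\Im q}\Big|\leq\dH(p,q).
\end{equation}
Since $p\mapsto-1/p$ is an isometry, we may replace $F_\mu,F_\nu$ by $-G_\mu,-G_\nu$ in \eqref{metric}. For $p,q\in\C^+\cup\R$, write
\[
    p\sim_\epsilon q\quad\text{if}\quad |p-q|\leq2\sinh(\epsilon/2)\sqrt{\Im p\,\Im q}.
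\]
This means that either $p,q\in\C^+$ and $\dH(p,q)\leq\epsilon$, or $p=q\in\R$. The Cauchy--Schwarz inequality and the Schwarz--Pick lemma give, respectively:
\begin{enumerate}
    \item[(P1)] The pairs with $p\sim_\epsilon q$ form a closed convex cone. The relation can therefore be summed and integrated.
    \item[(P2)] If $p,q\in\C^+$, $p\sim_\epsilon q$ and $f:\C^+\to\C^+\cup\R$ is analytic, then $f(p)\sim_\epsilon f(q)$.
\end{enumerate}

For $\mu,\nu\in\M$ and $y>0$, define
\[
    D_{\mu,\nu}(y)=\sup_{\Im z=y}\dH(F_\mu(z),F_\nu(z)),\qquad \chi_{\mu,\nu}(y)=2\sinh\big(D_{\mu,\nu}(y)/2\big),
\]
so that $h_s(\mu,\nu)=\sup_yy^sD_{\mu,\nu}(y)$. Since $\Im F_\mu(z)\geq\Im z$, \eqref{sinh} gives
\begin{equation}\label{crude}
    D_{\mu,\nu}(y)\leq\chi_{\mu,\nu}(y)\leq\frac1y\sup_{\Im z=y}|E_\mu(z)-E_\nu(z)|.
\end{equation}

\begin{lemma}\label{basic}
\begin{enumerate}
    \item If $s\geq1$, then $\chi_{\mu,\nu}(y)\leq2h_s(\mu,\nu)y^{-s}$.
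    \item If $s\geq2$, $\mu\in\M^2$ and $h_s(\mu,\nu)<\infty$, then $\nu\in\M^2$ and the two means agree. The variances agree if $s>2$, and differ by at most $h_2(\mu,\nu)$ if $s=2$.
    \item For $\mu\in\M^2$, let $\mu^R$ be obtained from \eqref{maassen} by moving the mass of $\sigma_\mu$ outside $[-R,R]$ to the origin. Then $\mu^R$ is compactly supported, has the mean and variance of $\mu$, and $h_2(\mu^R,\mu)\to0$ as $R\to\infty$.
\end{enumerate}
\end{lemma}
\begin{proof}
For (1), we may assume that $y_0=h_s(\mu,\nu)^{1/s}$ is positive and finite. If $y\geq y_0$, then $D(y)\leq1$ and so $\chi(y)\leq2D(y)$. If $y<y_0$, the Schwarz--Pick lemma gives $D(y)\leq D(y_0)+2\log(y_0/y)$, whence $\chi(y)\leq e^{D(y)/2}\leq2y_0/y\leq2(y_0/y)^s$.

For (2), \eqref{sinh} gives $|E_\mu(iy)-E_\nu(iy)|\leq(1+o(1))h_s(\mu,\nu)y^{1-s}$ as $y\to\infty$. Thus $\nu\in\M^2$, and the rest follows by comparing the expansions $E_\mu(iy)=m+\Var\mu/(iy)+o(1/y)$ for $\mu$ and $\nu$.

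For (3), \eqref{crude} gives $h_2(\mu^R,\mu)\leq2\sigma_\mu(\{|t|>R\})$.
\end{proof}

\section{One ideal metric for the five convolutions}

\begin{theorem}[Ideality]\label{ideal}
Let $s\geq2$. Then $h_s$ is a complete metric on $\M$, and $h_s(\dil_\lambda\mu,\dil_\lambda\nu)=|\lambda|^sh_s(\mu,\nu)$ for $\lambda\neq0$. For every $\star\in\{*,\boxplus,\uplus,\triangleright,\triangleleft\}$ and all $\mu_j,\nu_j\in\M$,
\[
    h_s(\mu_1\star\mu_2,\nu_1\star\nu_2)\leq h_s(\mu_1,\nu_1)+h_s(\mu_2,\nu_2).
\]
More generally, if $\Phi$ is any composition of classical and tree convolutions in which each of the $N$ arguments occurs once, then
\begin{equation}\label{subadd}
    h_s\big(\Phi(\mu_1,\dots,\mu_N),\Phi(\nu_1,\dots,\nu_N)\big)\leq\sum_{j=1}^Nh_s(\mu_j,\nu_j).
\end{equation}
\end{theorem}

For each of the five convolutions, let $T^\star\mu=\dil_{1/\sqrt2}(\mu\star\mu)$, and let $\gamma_\star\in\M_0^3$ be the central limit law. This is the Gaussian, $\rho_{sc}$, $\rho_b$, or (for $\triangleright$ and $\triangleleft$) the arcsine law. Put
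\[
    \cI=\{\mu\in\M_0^2:\Lambda(\mu)<\infty\},\qquad \Lambda(\mu)=\sup_{y>0}\bigg(\Big|\int_{|t|\leq y}t^3\,d\mu\Big|+y\int_{|t|>y}t^2\,d\mu\bigg).
\]

\begin{theorem}[A common contraction space]\label{space}
Let $\star$ be any of the five convolutions. Then $\cI=\{\mu\in\M:h_3(\mu,\gamma_\star)<\infty\}$. In particular $h_3$ is a finite and complete metric on $\cI$. The map $T^\star$ is a contraction of $(\cI,h_3)$ with constant $2^{-1/2}$, and for $\mu\in\cI$ and $n\geq1$,
\[
    h_3\big(\dil_{1/\sqrt n}\mu^{\star n},\gamma_\star\big)\leq\frac{h_3(\mu,\gamma_\star)}{\sqrt n}.
\]
If $\mu\in\M_0^3$, then $h_3(\mu,\gamma_\star)\leq C\beta_3(\mu)$.
\end{theorem}

\begin{remark}
Ibragimov \cite{Ibragimov} proved that a law in $\M_0^2$ satisfies the classical CLT at rate $O(1/\sqrt n)$ in Kolmogorov distance if and only if it lies in $\cI$. The constant $2^{-1/2}$ is optimal. Indeed, for compactly supported $\mu,\nu\in\M_0^2$, letting $z=iy\to\infty$ shows that $h_3(\mu,\nu)$ is at least the difference of the third moments, and each $T^\star$ multiplies third moments by $2^{-1/2}$.
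\end{remark}

We begin with the estimate on which theorem \ref{ideal} rests.

\begin{proposition}\label{key}
Let $s\geq2$, $h_s(\mu,\nu)<\infty$, $z\in\C^+$ and $\epsilon=h_s(\mu,\nu)(\Im z)^{-s}$. If $p\sim_\epsilon q$, then
\[
    z-E_\mu(z+p)\ \sim_\epsilon\ z-E_\nu(z+q).
\]
\end{proposition}
\begin{proof}
Let $r$ be the highest point of the geodesic segment from $p$ to $q$, with $r=p$ if $p=q$. Put $y=\Im z$, $u=z+r$ and $v=\Im u$. We move from $p$ to $r$ using $\mu$, exchange $\mu$ for $\nu$ at $r$, and then move from $r$ to $q$ using $\nu$.

Translation by $z$ multiplies the length element at a point $\zeta$ of the segment by $\Im\zeta/(\Im\zeta+y)\leq1-y/v$. Hence $\dH(z+p,u)+\dH(u,z+q)\leq(1-y/v)\epsilon$. The maps $z-E_\mu(\cdot)$ and $z-E_\nu(\cdot)$ send $\C^+$ to itself, so
\begin{equation}\label{move}
    \dH\big(z-E_\mu(z+p),z-E_\mu(u)\big)+\dH\big(z-E_\nu(u),z-E_\nu(z+q)\big)\leq(1-y/v)\epsilon.
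\end{equation}

For the exchange, note that $z-E_\mu(u)=F_\mu(u)-r$, and likewise for $\nu$. The geodesic segment from $F_\mu(u)$ to $F_\nu(u)$ has length at most $\epsilon(y/v)^s$. It lies in $\{\Im\zeta\geq v\}$, because its endpoints do. On that set, translation by $-r$ multiplies the length element by $\Im\zeta/(\Im\zeta-v+y)\leq v/y$. Since $s\geq2$,
\begin{equation}\label{exchange}
    \dH\big(z-E_\mu(u),z-E_\nu(u)\big)\leq\epsilon(y/v)^{s-1}\leq\epsilon y/v.
\end{equation}
Adding \eqref{move} and \eqref{exchange} gives the claim.
\end{proof}

The next two propositions show that $h_s$ is strong enough to be useful, and yet finite under the usual moment condition.

\begin{proposition}\label{complete}
For every $s>0$, $h_s$ is a complete metric on $\M$, and $\dLP(\mu,\nu)^{s+1}\leq C_sh_s(\mu,\nu)$.
\end{proposition}
\begin{proof}
The metric axioms follow from those of $\dH$ and the fact that $F_\mu$ determines $\mu$. If $(\mu_n)$ is Cauchy, then $F_{\mu_n}$ converges locally uniformly to an analytic $F:\C^+\to\C^+$, and $\sup_z(\Im z)^s\dH(F_{\mu_n}(z),F(z))\to0$. For a fixed large $n$ we get $\dH(F_{\mu_n}(iy),F(iy))\to0$ as $y\to\infty$. Hence $F(iy)/iy\to1$, so $F=F_\mu$ for some $\mu\in\M$, and $h_s(\mu_n,\mu)\to0$.

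Now let $h=h_s(\mu,\nu)<\infty$, and let $P_y$ be the Poisson kernel, so that $\mu*P_y(x)=-\Im G_\mu(x+iy)/\pi$. By \eqref{sinh} and the inequality $|a-b|\leq\frac12(a+b)|\log(a/b)|$,
\[
    \|(\mu-\nu)*P_y\|_{L^1}\leq D_{\mu,\nu}(y)\leq hy^{-s}.
\]
Let $f$ be smooth and bounded, with bounded derivatives. Put $u(y)=\int f*P_y\,d(\mu-\nu)$, which extends continuously to $u(0)=\int f\,d(\mu-\nu)$, and let $k$ be the least even integer greater than $s$. Since $f*P_y(x)$ is harmonic,
\[
    |u(y)|\leq\|f\|_\infty hy^{-s},\qquad |u^{(k)}(y)|\leq\|f^{(k)}\|_\infty hy^{-s}.
\]
As $k>s$, the integral in the identity
\[
    \sum_{i=0}^k(-1)^i\binom kiu(i\epsilon)=\int_{[0,\epsilon]^k}u^{(k)}(y_1+\dots+y_k)\,dy_1\cdots dy_k
\]
converges absolutely, and we obtain $|u(0)|\leq C_sh\epsilon^{-s}(\|f\|_\infty+\epsilon^k\|f^{(k)}\|_\infty)$. For a Borel set $A$ with $\epsilon$--neighbourhood $A^\epsilon$, mollification gives such an $f$ with $\mathbf 1_A\leq f\leq\mathbf 1_{A^\epsilon}$ and $\|f^{(k)}\|_\infty\leq C_s\epsilon^{-k}$. Thus $\mu(A)\leq\nu(A^\epsilon)+C_sh\epsilon^{-s}$, and we take $\epsilon^{s+1}=C_sh$.
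\end{proof}

\begin{proposition}\label{finite}
If $\mu$ has mean $0$ and variance $\tau^2$, then $h_3(\mu,\dil_\tau\rho_b)\leq3\beta_3(\mu)$. Moreover, a measure $\mu\in\M$ satisfies $h_3(\mu,\rho_b)<\infty$ if and only if $\mu\in\cI$.
\end{proposition}
\begin{proof}
Put $K(z)=\int t^2(z-t)^{-1}d\mu(t)=z^2G_\mu(z)-z$. From $E_\mu G_\mu=zG_\mu-1$ we get $K-E_\mu=E_\mu^2G_\mu$. With $y=\Im z$, both $|K|$ and $|E_\mu|$ are at most $\tau^2/y$, so
\begin{equation}\label{KE}
    |K(z)-E_\mu(z)|\leq\min\Big(\frac{2\tau^2}y,\frac{\tau^4}{y^3}\Big)\leq\frac{\sqrt2\,\tau^3}{y^2}.
\end{equation}
The self--energy of $\dil_\tau\rho_b$ is $\tau^2/z$, and
\begin{equation}\label{Kz}
    K(z)-\frac{\tau^2}z=\int\frac{t^3}{z(z-t)}\,d\mu(t).
\end{equation}
This has modulus at most $\beta_3(\mu)/y^2$. The first claim follows from \eqref{crude} and $\tau^3\leq\beta_3(\mu)$.

Suppose that $\mu\in\cI$. For $|t|>y$, the integrand in \eqref{Kz} has modulus at most $2t^2/y$. For $|t|\leq y$, write it as $t^3/z^2+t^4/(z^2(z-t))$, and note that
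\[
    \int_{|t|\leq y}t^4\,d\mu\leq\int_0^y2u\int_{|t|>u}t^2\,d\mu\,du\leq2y\Lambda(\mu).
\]
Thus \eqref{Kz} has modulus at most $5\Lambda(\mu)/y^2$, and $h_3(\mu,\rho_b)<\infty$.

Conversely, suppose that $h_3(\mu,\rho_b)<\infty$. By lemma \ref{basic}(2) and its proof, $\mu\in\M_0^2$ and $E_\mu(iy)-1/(iy)=O(y^{-2})$ as $y\to\infty$. Using \eqref{KE}, and taking real and imaginary parts in \eqref{Kz}, we find
\[
    \int\frac{y^2t^3}{t^2+y^2}\,d\mu=O(1),\qquad\int\frac{yt^4}{t^2+y^2}\,d\mu=O(1).
\]
The second integrand dominates $\frac12yt^2\mathbf 1_{|t|>y}$. It also dominates the modulus of the difference between the first integrand and $t^3\mathbf 1_{|t|\leq y}$. Hence $\Lambda(\mu)<\infty$.
\end{proof}

\subsection{Proof of theorems \ref{ideal} and \ref{space}}
Completeness is part of proposition \ref{complete}. Homogeneity follows from $F_{\dil_\lambda\mu}(z)=\lambda F_\mu(z/\lambda)$ for $\lambda>0$, and from $F_{\dil_{-1}\mu}(z)=-\overline{F_\mu(-\bar z)}$.

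Inequality \eqref{subadd} is preserved by composition. By the triangle inequality and relabelling, it suffices to prove it for one classical or tree convolution when only the first argument changes. So assume that $\nu_j=\mu_j$ for $j\neq1$, fix $z\in\C^+$, and let $\epsilon=h_s(\mu_1,\nu_1)(\Im z)^{-s}<\infty$.

In the classical case, $-G_{\mu_1}(z-t)\sim_\epsilon-G_{\nu_1}(z-t)$ for every real $t$. Integrating against $\mu_2$ and using (P1) gives $-G_{\mu_1*\mu_2}(z)\sim_\epsilon-G_{\nu_1*\mu_2}(z)$, as required.

For trees, put $p_\cT=-E_{\mu_\cT}(z)$ and $q_\cT=-E_{\nu_\cT}(z)$. We claim that every finite tree satisfies
\[
    z+p_\cT\sim_\epsilon z+q_\cT,\qquad\text{and}\qquad p_\cT\sim_\epsilon q_\cT\ \text{ if }1\notin\cT.
\]
This is clear for $\cT=\{\emptyset\}$, and we induct on the height. For $j\neq1$, the first assertion for $\cT_j$ and (P2) give
\[
    -E_{\mu_j}(z+p_{\cT_j})\sim_\epsilon-E_{\mu_j}(z+q_{\cT_j}).
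\]
If $1\notin\cT$, both assertions now follow from \eqref{recursion}, (P1) and $z\sim_\epsilon z$. If $1\in\cT$, then $1\notin\cT_1$, because the word $11$ is forbidden. Hence $p_{\cT_1}\sim_\epsilon q_{\cT_1}$, and proposition \ref{key} gives
\[
    z-E_{\mu_1}(z+p_{\cT_1})\sim_\epsilon z-E_{\nu_1}(z+q_{\cT_1}).
\]
Adding the terms with $j\neq1$ proves the claim. Thus $F_{\mu_\cT}(z)\sim_\epsilon F_{\nu_\cT}(z)$ for finite trees. It holds for all trees by truncation and the continuity in theorem \ref{DJWthm}. This proves theorem \ref{ideal}.

Proposition \ref{finite} gives $h_3(\gamma_\star,\rho_b)\leq C$. The description of $\cI$ follows, and so does the last assertion of theorem \ref{space}, since $\beta_3\geq1$ on $\M_0^3$. Finally, theorem \ref{ideal} gives
\[
    h_3\big(\dil_{1/\sqrt n}\mu^{\star n},\dil_{1/\sqrt n}\nu^{\star n}\big)\leq n^{-1/2}h_3(\mu,\nu),
\]
and $\dil_{1/\sqrt n}\gamma_\star^{\star n}=\gamma_\star$. This proves the remaining assertions, including $T^\star\cI\subseteq\cI$. \qed

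\subsection{Comparison with earlier metrics}
Zolotarev's metric $\zeta_3(\mu,\nu)$ is the supremum of $|\int f\,d(\mu-\nu)|$ over $\|f'''\|_\infty\leq1$. It dominates the Fourier metric $\sup_{t\neq0}|\hat\mu(t)-\hat\nu(t)|/|t|^3$. Neither could replace $h_3$ in theorem \ref{ideal}.

\begin{proposition}\label{nogo}
There is no metric $d$ on the compactly supported probability measures such that, for some constant $A$, we have $d\leq A\zeta_3$ and $d(\mu\uplus\gamma,\nu\uplus\gamma)\leq Ad(\mu,\nu)$ for all $\mu,\nu,\gamma$.
\end{proposition}
\begin{proof}
For large $a$, let $\mu_a=\rho_b\uplus\delta_a$ and $\nu_a=\rho_{sc}\uplus\delta_a$. Their reciprocal Cauchy transforms are $z-a-1/z$ and $z-a-G_{\rho_{sc}}(z)$. Both have mean $a$ and variance $1$. Each consists of a part supported in $[-2,2]$ and one atom, located at $a+a^{-1}+O(a^{-3})$ and of mass $1-a^{-2}+O(a^{-4})$. To compute $\zeta_3(\mu_a,\nu_a)$ we may subtract a quadratic polynomial from $f$, and so assume that $|f(t)|\leq|t|^3$ and $|f'(t)|\leq t^2$. This gives $\zeta_3(\mu_a,\nu_a)=O(1/a)$. Taking $\gamma=\delta_{-a}$ and letting $a\to\infty$ would give $d(\rho_b,\rho_{sc})=0$.
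\end{proof}

\begin{remark}
The metrics $d_{\mathrm{Bool}}$ and $d_{\mathrm{Free}}$ of \cite{Hamdan} are the suprema of $|w|^2|E_\mu(w)-E_\nu(w)|$ and $|w|^2|R_\mu(1/w)-R_\nu(1/w)|$, with $1/w$ ranging over a small truncated angle. Take this angle small enough that $\Im w>3$ and $|w|\leq2\Im w$. Then both metrics are at most $Ch_3$ on $\M_0^2$. Indeed, lemma \ref{basic}(1) gives $|E_\mu(u)-E_\nu(u)|\leq Ch_3(\mu,\nu)(\Im u)^{-2}$ for $\Im u\geq2$. This settles the Boolean case. The free case follows because $w+R_\mu(1/w)$ is the fixed point of $u\mapsto w+E_\mu(u)$, which is a $\frac14$--contraction of $\{\Im u\geq2\}$ with values within $\frac12$ of $w$. Theorem \ref{space} therefore recovers the free and Boolean $1/\sqrt n$ rates of \cite{Hamdan}.
\end{remark}

\section{Mixed convolutions and an operator estimate}

\subsection{Schemes}
The Hilbert space models of mixed independence share a simple structure, which we take as a definition. A \textit{scheme} with $N$ colours consists of
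\begin{enumerate}
    \item a countable set $W$ with a root $o$, and a map $n=(n_1,\dots,n_N):W\to\mathbb{Z}_{\geq0}^N$ vanishing exactly at $o$;
    \item for each $j$, a family of pairwise disjoint pairs $(w,w')$ in $W$, called \textit{$j$--edges}, such that $n(w')-n(w)$ is the $j$--th unit vector $e_j$.
\end{enumerate}
The scheme is \textit{full} if $o$ lies on an edge of every colour.

Let $\mu_1,\dots,\mu_N$ be compactly supported. Realize $\mu_j$ as the spectral measure of a bounded self--adjoint operator $x_j$ in a unit vector $\xi_j$ of a separable Hilbert space $\cH_j=\C\xi_j\oplus\cH_j^\circ$, and put
\[
    \cH=\bigoplus_{w\in W}\cH(w),\qquad\cH(w)=\bigotimes_{j=1}^N(\cH_j^\circ)^{\otimes n_j(w)},\qquad\cH(o)=\C\xi.
\]
For a $j$--edge $(w,w')$, identify $\cH(w)\oplus\cH(w')$ with $\cH_j\otimes\cH(w)$, the extra factor of $\cH(w')$ being its leftmost factor of colour $j$. Let $X_j$ act as $x_j\otimes1$ on each of these subspaces, and as $0$ on their orthogonal complement. We define $\Phi(\mu_1,\dots,\mu_N)$ to be the spectral measure of $X_1+\dots+X_N$ in $\xi$. It depends only on the $\mu_j$, as one sees by restricting each $\cH_j$ to the cyclic subspace of $\xi_j$. We call $\Phi$ a \textit{mixed convolution}, and call it full if the scheme is. Mixed convolutions commute with dilations. Full ones add means and variances, since the components of $X_1\xi,\dots,X_N\xi$ orthogonal to $\xi$ lie in distinct summands.

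Classical convolution is obtained by letting $W$ consist of the subsets $S$ of $\{1,\dots,N\}$, with $j$--edges $(S,S\cup\{j\})$ for $j\notin S$. Keeping only those $j$--edges for which $S$ avoids a prescribed set $S_j$ gives the model of BMT independence \cite{BMT}. In the models of \cite{JekelLiu}, $W$ is a tree, $n_j$ counts the letter $j$, and the $j$--edges are the pairs $(w,jw)$. The same description applies to $\varepsilon$-- and bigraph independence \cite{Mlotkowski,GilliersJekel}, where $W$ is a set of reduced words modulo certain swaps of adjacent distinct letters. Such swaps preserve the order of the factors of any one colour.

\begin{lemma}\label{compose}
Substituting one mixed convolution into an argument of another gives a mixed convolution.
\end{lemma}
\begin{proof}
Suppose that a scheme on $W'$, with root $o'$, is substituted into colour $1$ of a scheme on $W$. Then $\cH_1^\circ=\bigoplus_{u\neq o'}\cH'(u)$. Expand the tensor powers of this sum. The resulting summands are indexed by pairs $(w,\mathbf u)$ with $\mathbf u\in(W'\setminus\{o'\})^{n_1(w)}$, and we grade them in the new colours by adding the gradings of the entries of $\mathbf u$.

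A $j$--edge $(w,w')$ with $j\neq1$ gives the edges $((w,\mathbf u),(w',\mathbf u))$. A $1$--edge $(w,w')$ and an edge $(u,u')$ of $W'$ give the edges $((w',u\mathbf u),(w',u'\mathbf u))$, which take the colour of $(u,u')$; here $(w',o'\mathbf u)$ is read as $(w,\mathbf u)$. Edges of the same colour are disjoint, so this is a scheme. Its operators are those of the composition, once the factors of each new colour are listed in the order given by $\mathbf u$.
\end{proof}

\subsection{Functions of a dissipative operator}
In a general scheme, the scalar argument of $E_{\mu_j}$ in \eqref{recursion} is replaced by an operator which need not be normal. The next lemma transfers pointwise bounds to such operators.

\begin{lemma}\label{operator}
Let $\Omega$ be a bounded operator on a Hilbert space with $\Im\Omega\geq y>0$, and let $\sigma$ be a finite positive measure on $\R$. Put
\[
    U(x,v)=v+\int\frac{v\,d\sigma(t)}{(x-t)^2+v^2},\qquad\|a\|_\Omega^2=\|a\|^2+\int\|(\Omega-t)^{-1}a\|^2\,d\sigma(t),
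\]
and define $\|\cdot\|_{\Omega^*}$ in the same way. Let $f$ be the Cauchy transform of a finite signed measure on $\R$, and suppose that $|f(x+iv)|\leq\kappa(v)U(x,v)$ on $\C^+$ for a measurable function $\kappa$. Then for every integer $\ell\geq1$ and all vectors $a,b$,
\[
    |\langle f(\Omega)a,b\rangle|\leq A_\ell\,\|a\|_\Omega\|b\|_{\Omega^*}\int_0^\infty\kappa(v)\Big(\frac v{v+y}\Big)^\ell dv,\qquad A_\ell=(\ell+2)2^{\ell+3}.
\]
\end{lemma}
\begin{proof}
Let $k=\ell+3$. We use the Bergman--type reproducing formula
\begin{equation}\label{bergman}
    f(w)=c_k\int_0^\infty\!\!\int_\R\frac{f(x+iv)\,v^{k-2}}{(w-x+iv)^k}\,dx\,dv,\qquad c_k=-\frac{(k-1)(2i)^{k-1}}{2\pi i}.
\end{equation}
Since $v|f(x+iv)|$ is bounded, the integral converges absolutely and locally uniformly in $w\in\C^+$. By Fubini's theorem it suffices to check \eqref{bergman} for $f(w)=1/(w-t)$. In that case the $x$--integral is $-2\pi i\,v^{k-2}(w-t+2iv)^{-k}$ by residues, and $\int_0^\infty v^{k-2}(\zeta+2iv)^{-k}dv=((k-1)(2i)^{k-1}\zeta)^{-1}$ for $\zeta\in\C^+$. By the holomorphic functional calculus, we may substitute $\Omega$ for $w$ in \eqref{bergman}.

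Put $R=(\Omega-x+iv)^{-1}$, so that $\|R\|\leq1/(v+y)$. We have $R=-i\int_0^\infty e^{i\tau(\Omega-x+iv)}d\tau$ and $\|e^{i\tau\Omega}\|\leq e^{-\tau y}$. Plancherel's theorem therefore gives, for every vector $c$,
\begin{equation}\label{square}
    \int_\R\|Rc\|^2\,dx\leq\frac{\pi\|c\|^2}{v+y}.
\end{equation}
For real $t$, let $c_t=(\Omega-t)^{-1}a$. Then $R^2a=(1+(x-t-iv)R)Rc_t$, so $\|R^2a\|\leq2v^{-1}|x-t+iv|\,\|Rc_t\|$. Also $\|R^2a\|\leq v^{-1}\|Ra\|$. Hence
\[
    U(x,v)\|R^2a\|^2\leq\frac4v\Big(\|Ra\|^2+\int\|Rc_t\|^2\,d\sigma(t)\Big),
\]
and \eqref{square} yields
\[
    \int_\R U(x,v)\|R^2a\|^2\,dx\leq\frac{4\pi\|a\|_\Omega^2}{v(v+y)}.
\]
The same argument applies with $R^*$, $b$ and $\Omega^*$ in place of $R$, $a$ and $\Omega$. Finally,
\[
    |\langle R^ka,b\rangle|\leq(v+y)^{4-k}\|R^2a\|\,\|(R^*)^2b\|.
\]
Insert this into \eqref{bergman} and apply the Cauchy--Schwarz inequality in $x$. The claim follows, with constant $4\pi|c_k|=A_\ell$.
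\end{proof}

\section{Extension to mixtures of independences}

In this section we abbreviate $\Phi(\mu_1,\dots,\mu_N)$ to $\Phi(\vec\mu)$.

\begin{theorem}[Uniform Lipschitz bound]\label{mixed}
Every mixed convolution has a unique $h_2$--continuous extension $\Phi:(\M^2)^N\to\M^2$. For every $s>1$ there is a constant $C_s$, independent of $N$ and $\Phi$, such that
\begin{equation}\label{lipschitz}
    h_s\big(\Phi(\vec\mu),\Phi(\vec\nu)\big)\leq C_s\sum_{j=1}^Nh_s(\mu_j,\nu_j)\qquad(\mu_j,\nu_j\in\M^2).
\end{equation}
Moreover, there is a metric $\tilde h_s$ on $\M^2$, homogeneous of degree $s$ and with $h_s\leq\tilde h_s\leq C_sh_s$, which satisfies \eqref{lipschitz} with constant $1$ for every mixed convolution.
\end{theorem}

\begin{theorem}[Fixed--point CLT]\label{fixed}
Let $\Phi$ be a full mixed convolution with $N\geq2$ arguments, and let $T^\Phi\mu=\dil_{1/\sqrt N}\Phi(\mu,\dots,\mu)$. Then $T^\Phi$ is a contraction of the complete space $(\cI,\tilde h_3)$ with constant $N^{-1/2}$. If $\gamma_\Phi$ is its fixed point, then $(T^\Phi)^k\mu\to\gamma_\Phi$ weakly for every $\mu\in\M_0^2$. For $\mu\in\M_0^3$,
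\[
    h_3\big((T^\Phi)^k\mu,\gamma_\Phi\big)\leq C\beta_3(\mu)N^{-k/2},
\]
where $C$ is an absolute constant.
\end{theorem}

\begin{corollary}[Invariance principle]\label{invariance}
For each $j$, let $\mu_j,\nu_j\in\M^3$ have mean $0$ and the same variance, and put $L=\sum_j(\beta_3(\mu_j)+\beta_3(\nu_j))$. Then every mixed convolution satisfies
\[
    h_3\big(\Phi(\vec\mu),\Phi(\vec\nu)\big)\leq CL,\qquad\dLP\big(\Phi(\vec\mu),\Phi(\vec\nu)\big)\leq CL^{1/4}.
\]
No exponent larger than $1/4$ holds uniformly in $\Phi$, even when the variances sum to $1$ and $\Phi$ is built from $\uplus$ and $*$ alone.
\end{corollary}

\begin{remark}
For tree convolutions, the existence of $\gamma_\Phi$ and weak convergence to it are known, with rates for bounded variables \cite{JekelLiu,DJW}. Central limit theorems for BMT and $\varepsilon$--independence are proved by moment methods in \cite{BMT,COY}. For an individual convolution, rates in the Kolmogorov or L\'evy distance can be better than the uniform bound of corollary \ref{invariance}; see \cite{ChistyakovGotze,MaejimaSakuma} in the free case and \cite{Salazar,ASW} in the Boolean and monotone cases. Those results bound the distance to a limit law in terms of moments. Inequality \eqref{lipschitz} bounds the distance between two arbitrary sums by the distances between their summands.
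\end{remark}

All three statements come from the following inequality.

\begin{proposition}\label{master}
Let $\Phi$ be a mixed convolution, let the $\mu_j,\nu_j$ be compactly supported, and let $\ell\geq2$ be an integer. Then for every $y>0$,
\begin{equation}\label{masterineq}
    D_{\Phi(\vec\mu),\Phi(\vec\nu)}(y)\leq\frac{\pi A_\ell}{2y}\sum_{j=1}^N\int_0^\infty\chi_{\mu_j,\nu_j}(v)\Big(\frac v{v+y}\Big)^\ell dv.
\end{equation}
\end{proposition}
\begin{proof}
By the triangle inequality and relabelling, we may assume that only the first argument changes, from $\mu$ to $\nu$. Let $I$ be the corresponding integral in \eqref{masterineq}. If the means differ, then $\liminf_{v\to\infty}v\chi_{\mu,\nu}(v)>0$ and $I=\infty$. So assume that both means equal $m$.

\smallskip
\noindent\textit{A path of operators.} Let $\cH_1^\circ=L^2(\sigma_\mu)\oplus L^2(\sigma_\nu)$, viewed as a space of functions on two copies of $\R$, and let $B$ be multiplication by the variable $t$. For $\theta\in[0,\pi/2]$, let $\eta_\theta$ equal $\cos\theta$ on the first copy and $\sin\theta$ on the second. On $\C\xi_1\oplus\cH_1^\circ$, take
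\[
    x_1=\begin{pmatrix}m&\eta_\theta^*\\ \eta_\theta&B\end{pmatrix}.
\]
By the Schur complement formula, the law of $x_1$ is given by \eqref{maassen} with the measure $\sigma=\cos^2\theta\,\sigma_\mu+\sin^2\theta\,\sigma_\nu$. In particular it is $\mu$ at $\theta=0$ and $\nu$ at $\theta=\pi/2$. The function $U$ of lemma \ref{operator} is $\cos^2\theta\,\Im F_\mu+\sin^2\theta\,\Im F_\nu$. Put $f=\sin(2\theta)(E_\nu-E_\mu)$. At any point $x+iv$, \eqref{sinh} gives
\begin{equation}\label{pointwise}
    |f|\leq2\sin\theta\cos\theta\,\chi_{\mu,\nu}(v)\sqrt{\Im F_\mu\,\Im F_\nu}\leq\chi_{\mu,\nu}(v)\,U(x,v).
\end{equation}

The operator $H=X_1+\dots+X_N$ acts on a space independent of $\theta$, and is norm differentiable in $\theta$. Fix $z$ with $\Im z=y$, and put
\[
    \psi=(z-H)^{-1}\xi,\qquad\tilde\psi=(\bar z-H)^{-1}\xi,\qquad g(\theta)=\langle\psi,\xi\rangle.
\]
The resolvent identity gives
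\begin{equation}\label{ward}
    g'(\theta)=\langle(\partial_\theta H)\psi,\tilde\psi\rangle,\qquad\|\psi\|^2=\|\tilde\psi\|^2=|\Im g(\theta)|/y.
\end{equation}

\smallskip
\noindent\textit{Decomposition by level.} Fix $\theta$. For $k\geq0$, let $\mathcal A_k$ be the sum of the spaces $\cH(w)$ over the $1$--edges $(w,w')$ with $n_1(w)=k$. Let
\[
    \mathcal S_k=\mathcal A_k\oplus(\cH_1^\circ\otimes\mathcal A_k)
\]
be the sum of the spaces $\cH(w)\oplus\cH(w')$ over the same edges. Since the $1$--edges are disjoint, the $\mathcal S_k$ are mutually orthogonal. The operator $X_1$ acts as $x_1\otimes1$ on each of them and vanishes on their orthogonal complement. Let $a_k$ and $b_k$ be the components of $\psi$ and $\tilde\psi$ in $\mathcal A_k$. We compute their components in $\cH_1^\circ\otimes\mathcal A_k$.

Let $\mathcal L_k=\bigoplus_{n_1(w)>k}\cH(w)$. Extracting from each summand the $(k+1)$--st factor of colour $1$, counted from the right, writes $\mathcal L_k=\cH_1^\circ\otimes\mathcal K_k$. The space $\mathcal K_k$ contains a copy of $\mathcal A_k$, indexed by the endpoints $w'$ above. Let $Q$ be the projection onto this copy.

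The operators $X_j$ with $j\neq1$, and the restrictions of $X_1$ to $\mathcal S_i$ with $i>k$, preserve $\mathcal L_k$ and do not act on the extracted factor. The spaces $\mathcal S_i$ with $i<k$ are orthogonal to $\mathcal L_k$. The compression of $H$ to $\mathcal L_k$ is therefore $1\otimes Y+B\otimes Q$, for a bounded self--adjoint operator $Y$ on $\mathcal K_k$. The only part of $H$ mapping $\mathcal L_k^\perp$ into $\mathcal L_k$ is $a\mapsto\eta_\theta\otimes a$, defined on $\mathcal A_k$.

Since $\xi\perp\mathcal L_k$, projecting the equation $(z-H)\psi=\xi$ onto $\mathcal L_k$ shows that the component of $\psi$ in $\mathcal L_k$ is the $\mathcal K_k$--valued function $\eta_\theta(t)(z-Y-tQ)^{-1}a_k$. By the Schur complement formula, its component in $\cH_1^\circ\otimes\mathcal A_k$ is $\eta_\theta(t)(\Omega_k-t)^{-1}a_k$, where
\[
    \Omega_k=z-QYQ-QYQ^\perp(z-Q^\perp YQ^\perp)^{-1}Q^\perp YQ
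\]
acts on $\mathcal A_k$ and satisfies $\Im\Omega_k\geq y$. Likewise, the component of $\tilde\psi$ is $\eta_\theta(t)(\Omega_k^*-t)^{-1}b_k$. Hence the projections of $\psi$ and $\tilde\psi$ onto $\mathcal S_k$ have norms exactly $\|a_k\|_{\Omega_k}$ and $\|b_k\|_{\Omega_k^*}$. By orthogonality,
\begin{equation}\label{bessel}
    \sum_k\|a_k\|_{\Omega_k}\|b_k\|_{\Omega_k^*}\leq\|\psi\|\,\|\tilde\psi\|.
\end{equation}

\smallskip
\noindent\textit{The length of the path.} Only the two off--diagonal entries of $x_1$ depend on $\theta$. The contribution of $\mathcal S_k$ to $g'(\theta)$ is thus the integral of $2\eta_\theta\,\partial_\theta\eta_\theta\,\langle(\Omega_k-t)^{-1}a_k,b_k\rangle$ over both copies of $\R$, which is
\[
    \sin(2\theta)\int\langle(\Omega_k-t)^{-1}a_k,b_k\rangle\,d(\sigma_\nu-\sigma_\mu)(t)=\langle f(\Omega_k)a_k,b_k\rangle.
\]
Lemma \ref{operator}, together with \eqref{pointwise}, \eqref{bessel} and \eqref{ward}, now gives
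\[
    |g'(\theta)|\leq A_\ell I\,\|\psi\|\,\|\tilde\psi\|=\frac{A_\ell I}y\,|\Im g(\theta)|.
\]
The curve $-g$ joins $-G_{\Phi(\vec\mu)}(z)$ to $-G_{\Phi(\vec\nu)}(z)$ in $\C^+$, and we have shown that its hyperbolic length is at most $\pi A_\ell I/(2y)$.
\end{proof}

\subsection{Proof of theorems \ref{mixed} and \ref{fixed}}
Given $s>1$, choose an integer $\ell\geq\max(2,s)$. Then
\[
    \frac1y\int_0^\infty v^{-s}\Big(\frac v{v+y}\Big)^\ell dv=C_sy^{-s}
\]
with $C_s<\infty$. By lemma \ref{basic}(1), inequality \eqref{masterineq} therefore implies \eqref{lipschitz}. In particular, $\Phi$ is $h_2$--Lipschitz on compactly supported measures. These are dense in $(\M^2,h_2)$, and this space is complete, by lemma \ref{basic} and proposition \ref{complete}. So $\Phi$ extends uniquely. By continuity, the extensions still commute with dilations and satisfy lemma \ref{compose}, and full ones still add means and variances. They agree with the usual classical and tree convolutions, which are weakly continuous.

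Inequality \eqref{masterineq} persists on $\M^2$. To see this, we may again assume that $\mu_j$ and $\nu_j$ have the same mean. Apply \eqref{masterineq} to the truncations $\mu_j^R,\nu_j^R$ of lemma \ref{basic}(3), and let $R\to\infty$. The left side and the integrands converge pointwise, by $h_2$--convergence and the triangle inequality for $D$. By \eqref{crude}, $\chi_{\mu_j^R,\nu_j^R}(v)\leq(\Var\mu_j+\Var\nu_j)/v^2$, so dominated convergence applies because $\ell\geq2$. Thus \eqref{lipschitz} holds on $\M^2$ for all $s>1$.

Now define
\[
    \tilde h_s(\mu,\nu)=\sup h_s\big(\Psi(\mu,\gamma_2,\dots,\gamma_M),\Psi(\nu,\gamma_2,\dots,\gamma_M)\big),
\]
where the supremum is over all $M\geq1$, all mixed convolutions $\Psi$ with $M$ arguments, and all $\gamma_j\in\M^2$. The identity map is a mixed convolution, so $h_s\leq\tilde h_s\leq C_sh_s$. Symmetry, the triangle inequality and homogeneity are inherited from $h_s$. By lemma \ref{compose}, every $\Phi$ is $1$--Lipschitz for $\tilde h_s$ in each argument. Changing the arguments one at a time completes the proof of theorem \ref{mixed}.

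\medskip
For theorem \ref{fixed}, write $T=T^\Phi$. It preserves $\M_0^2$, and
\begin{equation}\label{contraction}
    \tilde h_s(T\mu,T\nu)\leq N^{1-s/2}\,\tilde h_s(\mu,\nu).
\end{equation}
When every input is $\rho_b$, we may take $\cH_j^\circ=\C$, and $H=\sum_jX_j$ is the adjacency operator of the scheme. Then $H^2\xi=N\xi+\sum_{i\neq j}X_iX_j\xi$, and each $X_iX_j\xi$ is either $0$ or a basis vector of grading $e_i+e_j$. Hence $\|H^2\xi\|^2\leq N^2+4\binom N2$, and $\beta_4(T\rho_b)\leq3$. By proposition \ref{finite}, $\tilde h_3(T\rho_b,\rho_b)\leq C$.

It follows from \eqref{contraction} that $T$ maps $\cI$ to itself and is a contraction there. Banach's theorem gives $\gamma_\Phi$, with $\tilde h_3(\rho_b,\gamma_\Phi)\leq C/(1-2^{-1/2})$. For $\mu\in\M_0^3$, proposition \ref{finite} then gives $\tilde h_3(\mu,\gamma_\Phi)\leq C\beta_3(\mu)$, and the stated rate follows from \eqref{contraction}.

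Finally, let $\mu\in\M_0^2$. By proposition \ref{complete} and \eqref{contraction} with $s=2$, we have $\dLP(T^k\mu,T^k\mu^R)^3\leq Ch_2(\mu,\mu^R)$ for all $k$. Since $\mu^R\in\cI$, we know that $T^k\mu^R\to\gamma_\Phi$ weakly. Letting $k\to\infty$ and then $R\to\infty$ shows that $T^k\mu\to\gamma_\Phi$ weakly. \qed

\subsection{Proof of corollary \ref{invariance}}
Proposition \ref{finite} gives $h_3(\mu_j,\nu_j)\leq3(\beta_3(\mu_j)+\beta_3(\nu_j))$. The two bounds follow from theorem \ref{mixed} and proposition \ref{complete}.

For sharpness, let $\Phi(\vec\mu)=(\mu_1\uplus\dots\uplus\mu_n)*\mu_{n+1}$, let $0<\epsilon<1$, and put $\tau=\sqrt{1-\epsilon^3}$. For $j\leq n$, take $\mu_j=\nu_j=\dil_{\tau/\sqrt n}\rho_b$. The Boolean convolution of these $n$ laws is $\dil_\tau\rho_b$. Take also
\[
    \mu_{n+1}=(1-\epsilon)\delta_0+\frac\epsilon2(\delta_{-\epsilon}+\delta_\epsilon),\qquad\nu_{n+1}=\Big(1-\frac\epsilon4\Big)\delta_0+\frac\epsilon8(\delta_{-2\epsilon}+\delta_{2\epsilon}),
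\]
both of which have variance $\epsilon^3$. The variances sum to $1$, and $L\leq3\epsilon^4+2/\sqrt n\leq4\epsilon^4$ for large $n$. The law $\Phi(\vec\mu)$ is supported in $(-\infty,\tau+\epsilon]$, while $\Phi(\vec\nu)$ gives mass $\epsilon/16$ to the point $\tau+2\epsilon$. Their L\'evy--Prokhorov distance is therefore at least $\epsilon/16$. \qed

\subsection{Further directions}
We do not know whether $h_s$ itself satisfies \eqref{lipschitz} with constant $1$ for every mixed convolution when $s\geq2$, or for free convolution when $1\leq s<2$. Our results also leave aside the bi--free and bi--Boolean convolutions considered in \cite{Hamdan}. The two--variable Cauchy transform does not take its values in a half--plane, so a common metric for planar measures would need a different definition.

\begin{thebibliography}{99}

\bibitem{Anshelevich} M. Anshelevich, \emph{The linearization of the central limit operator in free probability theory}, Probab. Theory Related Fields 115 (1999).

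\bibitem{BMT} O. Arizmendi, S. R. Mendoza and J. Vazquez-Becerra, \emph{BMT independence}, J. Funct. Anal. 288 (2025), 110712.

\bibitem{ASW} O. Arizmendi, M. Salazar and J.-C. Wang, \emph{Berry--Esseen type estimate and return sequence for parabolic iteration in the upper half-plane}, Int. Math. Res. Not. (2021).

\bibitem{BelinschiBercovici} S. T. Belinschi and H. Bercovici, \emph{A new approach to subordination results in free probability}, J. Anal. Math. 101 (2007), 357--365.

\bibitem{BelinschiVinnikov} S. T. Belinschi and V. Vinnikov, \emph{Noncommutative hyperbolic metrics}, arXiv:1707.09762.

\bibitem{BercoviciVoiculescu} H. Bercovici and D. Voiculescu, \emph{Free convolution of measures with unbounded support}, Indiana Univ. Math. J. 42 (1993), 733--773.

\bibitem{COY} G. C\'ebron, P. Oliveira Santos and P. Youssef, \emph{Graphon-theoretic approach to central limit theorems for $\epsilon$-independence}, arXiv:2411.13062.

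\bibitem{ChistyakovGotze} G. P. Chistyakov and F. G\"otze, \emph{Limit theorems in free probability theory I}, Ann. Probab. 36 (2008).

\bibitem{DJW} E. Davis, D. Jekel and Z. Wang, \emph{Tree convolution for probability distributions with unbounded support}, arXiv:2102.01214.

\bibitem{FHS} R. Froese, D. Hasler and W. Spitzer, \emph{Absolutely continuous spectrum for the Anderson model on a tree: a geometric proof of Klein's theorem}, Comm. Math. Phys. 269 (2007).

\bibitem{GilliersJekel} N. Gilliers and D. Jekel, \emph{Bigraph independence: a mixture of the five natural independences}, arXiv:2601.15215.

\bibitem{Hamdan} J. Hamdan, \emph{A fixed-point approach to non-commutative central limit theorems}, arXiv:2305.06960.

\bibitem{HamedaniWalter} G. G. Hamedani and G. G. Walter, \emph{A fixed point theorem and its application to the central limit theorem}, Arch. Math. 43 (1984).

\bibitem{Ibragimov} I. A. Ibragimov, \emph{On the accuracy of Gaussian approximation to the distribution functions of sums of independent variables}, Theory Probab. Appl. 11 (1966).

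\bibitem{JekelLiu} D. Jekel and W. Liu, \emph{An operad of non-commutative independences defined by trees}, Dissertationes Math. 553 (2020).

\bibitem{KLW} M. Keller, D. Lenz and S. Warzel, \emph{On the spectral theory of trees with finite cone type}, Israel J. Math. 194 (2013).

\bibitem{Maassen} H. Maassen, \emph{Addition of freely independent random variables}, J. Funct. Anal. 106 (1992), 409--438.

\bibitem{MaejimaSakuma} M. Maejima and N. Sakuma, \emph{The Berry--Esseen estimate in the free central limit theorem}, arXiv:2608.05866.

\bibitem{Mlotkowski} W. M{\l}otkowski, \emph{$\Lambda$-free probability}, Infin. Dimens. Anal. Quantum Probab. Relat. Top. 7 (2004).

\bibitem{Muraki} N. Muraki, \emph{The five independences as natural products}, Infin. Dimens. Anal. Quantum Probab. Relat. Top. 6 (2003).

\bibitem{RachevYukich} S. T. Rachev and J. E. Yukich, \emph{Rates for the CLT via new ideal metrics}, Ann. Probab. 17 (1989).

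\bibitem{Salazar} M. Salazar, \emph{On a Berry--Esseen type limit theorem for Boolean convolution}, Electron. Commun. Probab. 27 (2022).

\bibitem{Soong} C.-X. Soong, \emph{Higher-order convex orders under free additive convolution}, arXiv:2609.35901.

\bibitem{Zolotarev} V. M. Zolotarev, \emph{Ideal metrics in the problem of approximating distributions of sums of independent random variables}, Theory Probab. Appl. 22 (1977).

\end{thebibliography}

\end{document}
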